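# Robust Subspace Recovery from Barely Superlinear Samples via Subspace Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that the $d/n$ threshold for robust subspace recovery can be crossed as soon as the sample size is slightly superlinear. Given $N$ points in $\mathbb R^n$, the algorithm of Hardt and Moitra finds a $d$-dimensional subspace containing more than a $d/n$ fraction of them, if the points are otherwise in general position. Under the same worst-case assumption, and for every $\delta>0$, we give a polynomial-time algorithm that needs only a fraction $(1+o(1))(d/n)^{1+c(\delta)}$, with $c(\delta)>0$, when $N\ge n^{1+\delta}$. The known tensor method for crossing the threshold needs randomly perturbed data and order $n^2$ points. Our algorithm grows a neighborhood around each point by rescaling and comparing the spans of the current neighborhoods. We also prove a converse under the Small Set Expansion Hypothesis: with $N=O(n)$ points, it is hard to distinguish data in general position from data with a $(1-\varepsilon)d/n$ fraction in a $d$-dimensional subspace.

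## 1 Introduction

Robust subspace recovery is the problem of finding a low-dimensional subspace that contains part of a data set, the inliers, when the other points are outliers. It is the outlier-tolerant form of principal component analysis, and it is a basic step in geometric vision and in fitting unions of subspaces; see the survey [15]. The reference result for worst-case data is due to Hardt and Moitra [12]. For points in $\mathbb R^n$ that are otherwise in general position, they recover a $d$-dimensional subspace in polynomial time whenever the inlier fraction $\alpha$ exceeds $d/n$. They also prove a hardness result just below $d/n$, and this value is commonly treated as the computational threshold of the problem.

Their hard instances, however, are far from general position. This leaves open whether the threshold can be crossed under the assumption that their algorithm uses, and how many points that would take. We show that $n^{1+\delta}$ points suffice, for any $\delta>0$. With about $n^{1+1/t}$ points, our algorithm works down to
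$$\alpha\approx (d/n)^{1+2/(3^t-1)} .$$
Like that of [12], it operates by finding a linear dependency among at most $n$ points. We show that with $O(n)$ points this task is hard at any constant factor below $d/n$.

### 1.1 Relation to prior work

RANSAC [8] needs about $\alpha^{-d}$ trials. Tyler's M-estimator recovers the subspace when $\alpha>d/n$ [22], and it has a sharp transition at that value [17]. A constrained variant tolerates fewer inliers if it is well initialized [16]. List-decoding algorithms allow arbitrary outliers and any constant $\alpha$, but the inliers must come from a distribution with certifiable anti-concentration or hypercontractivity [2, 13, 20].

The closest result is that of Bhaskara, Chen, Perreault and Vijayaraghavan [5]; see also the recent account in [14]. They reach $\alpha\gtrsim(d/n)^\ell$ for randomly perturbed data with order $n^\ell$ points, by finding dependencies among the tensor powers $x^{\otimes \ell}$. With few points there are no such dependencies to find. If inliers and outliers are generic, and there are at most $\binom{d+1}2$ inliers and at most $\binom{n+1}2$ points, the tensor powers are linearly independent for every $\ell\ge2$. Our main result covers this subquadratic range and needs no perturbation.

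We use several known ideas. Rescaling vectors to isotropic position goes back to Barthe [3] and Forster [9], and it is central in [12]. The version for subspaces is a case of operator scaling [10], and Lemma 3 uses the standard log-determinant potential from that literature. Dvir, Saraf and Wigderson [7] used such a rescaling to turn linear dependencies into correlations. Growing neighborhoods while tracking a planted set is familiar from algorithms for dense subgraphs and small-set expansion [1, 4, 6]. Our lower bounds combine the random-coefficient encoding of [12] with a theorem of Manurangsi [18] and a conjecture from [6].

### 1.2 Review of the Hardt–Moitra algorithm

Call a linearly dependent set of at most $n$ data points a *short dependency*. Data are in *general position* if they have no short dependency. The assumption of [12] is that the subspace is the only source of short dependencies.

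**Condition 1.** Every set of at most $n$ points that contains at most $d$ inliers is linearly independent.

Under Condition 1, a minimal short dependency consists of $d+1$ inliers, and these span the subspace. The algorithm of [12] samples sets of $n$ points until one is dependent. A sample contains $\alpha n$ inliers on average, which explains the threshold. If $\alpha\le(1-\varepsilon)d/n$, a sample succeeds with probability $e^{-\Omega(\varepsilon^2d)}$.

The hardness proof in [12] encodes each edge of a graph by a vector with two nonzero entries. Both its positive and its negative instances have many short dependencies, so it does not show that finding one is hard.

### 1.3 Subspace overlaps and the trace bound

We measure the overlap of two subspaces with orthogonal projectors $\Pi,\Pi'$ by $\operatorname{tr}(\Pi\Pi')\ge0$. The following form of the Welch bound [21] forces subspaces of a common small space to overlap.

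**Lemma 1.** *If $Q_1,\dots,Q_k$ are orthogonal projectors onto subspaces of one $d$-dimensional space, and $a_1,\dots,a_k\ge 0$, then*
$$\sum_{i,j}a_ia_j\operatorname{tr}(Q_iQ_j)\ \ge\ \frac1d\Big(\sum_i a_i\operatorname{rank}Q_i\Big)^2 .$$

This is Cauchy–Schwarz for the at most $d$ nonzero eigenvalues of $\sum_i a_iQ_i$. For subspaces spread evenly over $\mathbb R^n$, equality holds with $n$ in place of $d$. The ratio $n/d$ is the advantage that our algorithm uses.

### 1.4 Tight clusters example

Suppose there are $N=Kn$ points with $K\ll n$, forming $n$ very tight clusters of $K$ points around the coordinate axes. These points are already nearly isotropic. Their Gram matrix is nearly block diagonal, so following large inner products never leads out of a cluster. A single cluster need not contain any dependency.

The span of a cluster, however, has dimension $K$ as long as its points are independent, no matter how tight it is. By Lemma 1 applied in $\mathbb R^n$, the overlaps between the $n$ spans sum to at least $nK^2$. Overlaps of a span with itself contribute only $nK$. Comparing spans therefore does lead from one cluster to others. The algorithm repeats this step at increasing scales.

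## 2 Algorithm

An *affinity matrix of degree $s$* is a matrix in $[0,1]^{N\times N}$ whose row and column sums are at most $s$. If it is binary, the support $B_i$ of row $i$ is the *neighborhood* of point $i$. Each round multiplies the degree by about $N/n$, until the degree reaches $n$.

> **Algorithm 1: Neighborhood growth by subspace scaling**
>
> **Input:** $X=[x_1,\dots,x_N]\in\mathbb Q^{n\times N}$ with $N\ge 2n$.
>
> Set $K=\lfloor N/n\rfloor$ and $\kappa=1-1/K$. Let $t$ be the least integer with $K^t\ge n$, and put $s_j=\lceil n/K^{t-j}\rceil$. Initialize $A=\mathrm{Id}_N$.
>
> For $j=0,\dots,t-1$, with $s=s_j$ and $s'=s_{j+1}$:
>
> 1. **Group.** Order the rows uniformly at random and cut them into groups of $b=\lfloor n/s\rfloor$ rows. The last group may be smaller.
> 2. **Trim.** Simultaneously delete from each $B_i$ the points that also lie in another neighborhood of its group. Update $A$ accordingly.
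> 3. **Test.** If the union of the neighborhoods in some group is dependent, return it.
> 4. **Scale.** Put $\lambda=Ns/(\kappa^3n)$. Find an invertible $g$ such that the orthogonal projectors $\Pi_i$ onto $\operatorname{span}\{gx_k:k\in B_i\}$ satisfy $\sum_i\Pi_i\preceq\lambda\,\mathrm{Id}$.
> 5. **Propagate.** Set $\displaystyle R_{ik}=\frac{s'}{s^2\lambda}\sum_{\ell}\operatorname{tr}(\Pi_i\Pi_\ell)\,A_{\ell k}$.
> 6. **Round.** Replace $A$ by a random binary affinity matrix of degree $s'$ with expectation $R$.
>
> **Output:** a dependent neighborhood $B_i$ if there is one, and otherwise "fail".

Every returned set is a short dependency. Lemma 3 implements Step 4, and Lemma 4 shows that $R$ is an affinity matrix of degree $s'$. Such matrices form a bipartite degree-constrained subgraph polytope, whose vertices are binary. Hence $R$ can be written in polynomial time as a convex combination of at most $N^2+1$ binary affinity matrices of degree $s'$ [11]. Step 6 samples one of them.

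## 3 Theoretical results

We first fix the model and the quantity tracked by the analysis. We then state the main results and derive them from intermediate lemmas. The lemmas are proved in the Appendix.

### 3.1 Notation and model

The data are arbitrary rational vectors, and running times are measured in their total bit size. We fix a subspace $S$ of dimension $d$, where $1\le d<n$. Probabilities in the analysis of Algorithm 1 refer only to its own random choices.

| Symbol | Meaning |
|---|---|
| $n$, $N$ | Ambient dimension and number of points |
| $S$, $d$ | Hidden subspace and its dimension |
| $I$, $\alpha$ | Indices of the points in $S$, and $\alpha=\lvert I\rvert/N$ |
| $K$, $\kappa$ | $\lfloor N/n\rfloor$ and $1-1/K$ |
| $t$ | Number of rounds, $\lceil\log n/\log K\rceil$ |
| $s$, $s'$ | Current and next degree |

### 3.2 Performance metric

The *inlier rate* of an affinity matrix $A$ of degree $s$ is
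$$\rho_s(A)=\frac1{s|I|}\sum_{i,k\in I}A_{ik}\in[0,1].$$
For binary $A$, the neighborhood of an inlier contains $s\rho_s(A)$ inliers on average. Initially $\rho_1(\mathrm{Id})=1$. If $\rho_n(A)>d/n$ at the end, some neighborhood contains more than $d$ inliers and is a short dependency.

### 3.3 Main results

The first result makes no general position assumption.

**Theorem 1.** *Let $N\ge2n$, and suppose that a $d$-dimensional subspace contains a fraction*
$$\alpha\ \ge\ \kappa^{-7}\,(d/n)^{1+2/(3^t-1)} \tag{1}$$
*of the points. Then Algorithm 1 returns a short dependency with probability at least $1/N$. Its expected running time is bounded by a fixed polynomial in the input size. Under Condition 1, repeating it recovers the subspace exactly in expected polynomial time.*

Fix $\delta>0$ and let $N\ge n^{1+\delta}$. For large $n$ we have $t\le\lfloor1/\delta\rfloor+1$ and $\kappa=1-o(1)$. If $d/n$ is a constant, Theorem 1 lowers the required inlier fraction by a constant factor. If $d\le n^{1-\Omega(1)}$, it lowers it by a power of $n$.

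The bound extends to larger samples.

**Corollary 1.** *Let $m\ge1$ be an integer with $K_m=\lfloor N/n^m\rfloor\ge2$, and let $t$ be the least integer with $K_m^t\ge n$. If*
$$\alpha\ge(1-1/K_m)^{-7m}(d/n)^{m+2/(3^t-1)},$$
*then a short dependency can be found in expected time $N^{O(m)}$ times a polynomial in the input size.*

For the lower bounds, let $\alpha N>d$ and define $\mathrm{Test}(d,\alpha)$ as the problem of distinguishing two cases:

- the points are in general position;
- a subspace of dimension at most $d$ contains at least $\alpha N$ of the points.

Any algorithm that finds a short dependency in the second case solves this problem. In particular, Theorem 1 solves it under (1).

We use two standard hypotheses. The *Small Set Expansion Hypothesis* (SSEH) [19] states that for every $\eta>0$ there is $\mu>0$ for which the following is NP-hard: given a regular graph, decide whether some set containing a $\mu$ fraction of the vertices has edge expansion at most $\eta$, or all such sets have expansion at least $1-\eta$.

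The *Hypergraph Dense versus Random conjecture* [6, Conjecture 1.5] concerns $r$-uniform hypergraphs on $v$ vertices, constants $0<\beta<a<r-1$, and $k$ with $k^{1+\beta}\le v^{(1+a)/2}$. It states that no polynomial-time algorithm distinguishes, with high probability, a random hypergraph with edge probability $v^{a-(r-1)}$ from an arbitrary hypergraph in which some $k$ vertices induce average degree $k^\beta$. We take this to include randomized algorithms.

**Theorem 2.**

*(a) Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $0<\varepsilon<c<1$ and any integer $C>c/(c-\varepsilon)$. No randomized polynomial-time algorithm solves $\mathrm{Test}(\lfloor cn\rfloor,c-\varepsilon)$ with $N=Cn$ points.*

*(b) Assume the Hypergraph Dense versus Random conjecture. Fix $\gamma>1$ and any sufficiently small $\varepsilon>0$. No randomized polynomial-time algorithm solves $\mathrm{Test}(d,(d/n)^{\gamma+\varepsilon})$ for all $d$ and all $N\ge n^\gamma$.*

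By part (a), $d/n$ is the exact threshold for finding a short dependency when $d=\Theta(n)$ and $N$ is any constant multiple of $n$. By Theorem 1, this stops being true at $N=n^{1+\delta}$. Part (b) limits how far the exponent can be raised. At $N=n^m$ with an integer $m\ge2$, Corollary 1 (applied with $m-1$ and $t=1$) attains exponent $m$, which is therefore optimal.

Theorem 2 concerns the testing problem. Its negative instances are exactly in general position, but its positive instances need not satisfy Condition 1. We do not prove that recovery under that additional promise is hard.

### 3.4 Choice of parameters

Algorithm 1 needs neither $d$ nor $\alpha$. Its growth factor $K$ is chosen so that the entries of $R$ stay at most one. This lets the new neighborhoods consist of distinct points, so a dependency never comes from repeating a point. The group size $b$ is the largest for which a group is certain to contain at most $n$ points.

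### 3.5 Proof of Theorem 1

The first lemma shows that trimming costs little.

**Lemma 2.** *Let $A$ be a binary affinity matrix of degree $s$, and let $\tilde A$ be the result of Steps 1 and 2. Then $\mathbb E\,\rho_s(\tilde A)\ge\kappa\,\rho_s(A)$.*

The second shows that if Step 3 finds nothing, the spans can be spread evenly.

**Lemma 3.** *Suppose $B_1,\dots,B_N$ are divided into $q$ groups, and that in each group the sets are disjoint and their union is linearly independent. Given a rational $\epsilon\in(0,1]$, one can compute an invertible rational $g$ with*
$$\sum_i\Pi_i\preceq(1+\epsilon)\,q\,\mathrm{Id}$$
*in time polynomial in the input size and $1/\epsilon$.*

To obtain Step 4, take $\epsilon=1/K$, so that $1+\epsilon\le1/\kappa$. In every round $s\le\lceil n/K\rceil$, and hence $bs\ge n-(s-1)\ge\kappa n$. Since $b/N\le1/K$, we also have
$$q=\lceil N/b\rceil\le\frac Nb\Big(1+\frac bN\Big)\le\frac N{\kappa b}. \tag{2}$$
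Together these give $(1+\epsilon)q\le Ns/(\kappa^3n)=\lambda$.

The third lemma is the main step. It multiplies the degree by up to $K$, at a cost in inlier rate that does not depend on the current degree.

**Lemma 4.** *Let $\tilde A$ be a binary affinity matrix of degree $s$ with linearly independent neighborhoods. Suppose that $\sum_i\Pi_i\preceq\lambda\,\mathrm{Id}$ and $s'\le Ks$. Then the matrix $R$ obtained from $\tilde A$ in Step 5 is an affinity matrix of degree $s'$, and*
$$\rho_{s'}(R)\ \ge\ \kappa^3\,\frac{\alpha n}{d}\;\rho_s(\tilde A)^3 .$$

We now prove the theorem. The degrees satisfy $s_0=1$, $s_t=n$ and $s_{j+1}\le Ks_j$.

Suppose first that $\alpha n/d>1/\kappa$. The first round splits the points into groups of at most $n$, and nothing is trimmed. By (2), $|I|>dq$, so some group contains more than $d$ inliers and the algorithm succeeds. We may therefore assume that $\theta_0:=\kappa^3\alpha n/d\le1$.

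Set $Z_j=1$ if the algorithm has returned a dependency within its first $j$ rounds. Otherwise let $Z_j=\rho_{s_j}(A)$, where $A$ is the matrix after $j$ rounds. Then $Z_0=1$ and $0\le Z_j\le1$.

Condition on the first $j$ rounds, and suppose that the algorithm is still running. Let $\tilde A$ be the trimmed matrix in the next round. If Step 3 succeeds, then $Z_{j+1}=1\ge\theta_0\rho_{s_j}(\tilde A)^3$. If it does not, Lemma 4 and the linearity of $\rho$ give the same lower bound for the expectation of $Z_{j+1}$ over Step 6. By Lemma 2 and Jensen's inequality,
$$\mathbb E[Z_{j+1}\mid\text{first }j\text{ rounds}]\ge\theta Z_j^3,\qquad \theta:=\kappa^3\theta_0=\kappa^6\alpha n/d.$$
This also holds if the algorithm has already stopped, because $\theta\le1$. A second use of Jensen's inequality gives $\mathbb EZ_{j+1}\ge\theta(\mathbb EZ_j)^3$. Therefore
$$\mathbb EZ_t\ge\theta^{h},\qquad h=1+3+\dots+3^{t-1}=\frac{3^t-1}2 .$$
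Assumption (1) says that $\theta\ge\kappa^{-1}(d/n)^{1/h}$. Hence $\mathbb EZ_t\ge(1+1/K)\,d/n$.

If the algorithm fails, every final neighborhood is independent and so contains at most $d$ inliers. In that case $Z_t\le d/n$. It follows that
$$\Pr[\text{success}]\ge\mathbb EZ_t-\frac dn\ge\frac d{Kn}\ge\frac1N .$$

There are at most $\lceil\log_2n\rceil$ rounds. Each starts from the original $X$ and a binary matrix, so bit sizes do not accumulate across rounds. Under Condition 1, a minimal dependent subset of the output spans $S$. ∎

### 3.6 Proof of Theorem 2

Both parts turn a set system into a point set.

**Lemma 5.** *Given sets $\Gamma_1,\dots,\Gamma_N\subseteq[v]$ and $n\le\min(v,N)$, one can construct $X\in\mathbb Z^{n\times N}$ in randomized polynomial time such that:*

*(i) for every $D\subseteq[v]$, the columns $x_j$ with $\Gamma_j\subseteq D$ span at most $|D|$ dimensions;*

*(ii) if, for every $k\le n$, any $k$ of the sets cover at least $k$ elements, then $X$ is in general position with probability at least $1-1/N$.*

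For part (a) we use the following consequence of [18]. The density of a set of vertices is the fraction of its side that it occupies.

**Lemma 6.** *Assume SSEH, and fix $c',\eta\in(0,1)$. Given a bipartite graph with $n$ vertices on each side, it is NP-hard to distinguish the following cases.*

- *Yes: some left set of density at least $c'-\eta$ has a neighborhood of density at most $c'+\eta$.*
- *No: every left set of density at least $\eta$ has a neighborhood of density at least $1-\eta$.*

**Part (a).** Apply Lemma 6 with $c'=c-\varepsilon/2$ and $\eta=\varepsilon/(2C+4)$. We may assume $\eta n\ge1$. The ground set consists of the right vertices and $\lceil C\eta n\rceil$ extra elements. For each left vertex, take $C$ copies of the set formed by its neighbors and all the extra elements. Apply Lemma 5 to these $N=Cn$ sets.

In the Yes case, at least $(c'-\eta)N\ge(c-\varepsilon)N$ of the sets lie inside a set of size at most
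$$(c'+\eta)n+\lceil C\eta n\rceil\le cn .$$
By (i), the corresponding points span at most $\lfloor cn\rfloor$ dimensions.

In the No case, take any $k\le n$ of the sets. If $k\le\lceil C\eta n\rceil$, the extra elements alone number at least $k$. Otherwise the sets come from at least $\eta n$ left vertices, so they cover at least $(1-\eta)n+C\eta n\ge n$ elements. By (ii), the points are in general position with high probability. An algorithm for the testing problem would thus put NP in BPP.

**Part (b).** Choose $0<\eta<\min\{\gamma-1,\ 1/6,\ \varepsilon/(2\gamma+2)\}$ and an integer $r$ with $\eta(r-1)>\gamma$. Use the conjecture with $a=\gamma-1$, $\beta=a-\eta$ and $k=\lfloor v^{1/3}\rfloor$. Set $n=\lfloor v^{1-\eta}\rfloor$ and $d=k$.

In the random case, the number $N$ of edges is $(1+o(1))v^\gamma/r!$ with high probability. We may therefore answer "dense" unless $n^\gamma\le N\le v^\gamma$. When $N$ is in this range, apply Lemma 5 to the edges.

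In the dense case, some $d$-dimensional subspace contains at least $d^{\gamma-\eta}/r$ points. For large $v$, their fraction is at least
$$\frac{d^{\gamma-\eta}}{r\,v^\gamma}\ge(d/n)^\gamma\,v^{-(\gamma+1)\eta}\ge(d/n)^{\gamma+\varepsilon},$$
where the last step uses $d/n\le v^{-1/2}$.

In the random case, the hypothesis of (ii) can fail only if some $u\le n$ vertices contain at least $u\ge1$ edges. With $p=v^{\gamma-r}$, this has probability at most
$$\sum_{u=1}^n v^u\binom{u^r}{u}p^u\le\sum_{u\ge1}\big(e\,v^{\gamma-\eta(r-1)}\big)^u=o(1).$$
So the points are in general position with high probability, and an algorithm for the testing problem would contradict the conjecture. ∎

## 4 Numerical values

The table evaluates the bound of Theorem 1 for large $n$, omitting factors $1+o(1)$. These are values of the proved bound, not experimental results.

| Method | Points $N$ | Exponent of $d/n$ | Required $\alpha$, $d=n/2$ | Required $\alpha$, $d=n/100$ |
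|---|---|---|---|---|
| Hardt–Moitra | any | $1$ | $0.500$ | $0.0100$ |
| $t=3$ | $n^{4/3}$ | $14/13$ | $0.474$ | $0.0070$ |
| $t=2$ | $n^{3/2}$ | $5/4$ | $0.420$ | $0.0032$ |
| $t=1$ | $n^{2}$ | $2$ | $0.250$ | $0.0001$ |

For $d=\sqrt n$ and $N=n^{3/2}$, both random sampling and tensor powers need order $d^2$ inliers. Theorem 1 needs $(1+o(1))\,d^{7/4}$.

## 5 Conclusion

Comparing the spans of neighborhoods allows robust subspace recovery below the inlier fraction $d/n$, for worst-case data satisfying Condition 1 and with only $n^{1+\delta}$ points. Under SSEH, short dependencies cannot be found at any constant factor below $d/n$ with $O(n)$ points.

Three questions remain. At $N=n^{1+1/t}$ with $t\ge2$, our exponent $1+2/(3^t-1)$ is smaller than the conditional limit $1+1/t$. Hardness at linear sample sizes is open when the positive instances must also satisfy Condition 1. Finally, our analysis assumes that the inliers lie exactly in the subspace, and a version with substantial noise would be of interest.

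## Appendix

### A Proof of Lemma 2

Fix $i,k$ with $A_{ik}=1$. At most $s-1$ other rows have a one in column $k$. Each of them shares a group with row $i$ with probability at most $(b-1)/(N-1)\le b/N$. The entry is therefore deleted with probability at most $sb/N\le n/N\le1/K$. Summing over $i,k\in I$ proves the claim. ∎

### B Proof of Lemma 3

Rescale the columns of $X$ to be integer vectors, which changes no span. Let $X_i$ be the matrix of columns indexed by $B_i$. With empty determinants equal to one, define
$$\Phi(g)=\frac1q\sum_i\log\det(X_i^Tg^TgX_i)-\log\det(g^Tg).$$
Each group has at most $n$ points, so Hadamard's inequality gives $\Phi(\mathrm{Id})\le n\log(1+\max_k\|x_k\|^2)$.

**Lower bound.** We claim that $\Phi(g)\ge0$ whenever $g$ is invertible and $\|g\|\le1$. Put $G=g^Tg$, and let $Y$ collect the columns of one group. Then
$$\prod_{i\text{ in the group}}\det(X_i^TGX_i)\ \ge\ \det(Y^TGY)\ \ge\ \det G\cdot\det(Y^TY)\ \ge\ \det G .$$
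The first step is Fischer's inequality, which applies because the sets are disjoint.

For the second step, $\det(Y^TGY)/\det(Y^TY)$ is the determinant of the compression of $G$ to the range of $Y$. By interlacing, it is at least the product of the $\operatorname{rank}Y$ smallest eigenvalues of $G$. This product is at least $\det G$, since all eigenvalues are at most one.

The third step holds because $\det(Y^TY)$ is a positive integer. Taking logarithms and averaging over the $q$ groups proves the claim.

**Descent.** Start from $g=\mathrm{Id}$, and let $M=q^{-1}\sum_i\Pi_i$ for the current $g$. This matrix is rational, and $\|M\|\le\operatorname{tr}M\le n$. If $M\preceq(1+\epsilon)\mathrm{Id}$, stop.

Otherwise, symmetric Gaussian elimination finds a rational vector with Rayleigh quotient above $1+\epsilon$. Round its direction to within $\epsilon/(4n)$. This gives an integer vector $w$, with $O(\log(2n/\epsilon))$ bits per entry, such that $u=w/\|w\|$ satisfies $u^TMu\ge1+\epsilon/2$.

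Replace $g$ by $(\mathrm{Id}-\tau uu^T)g$ with $\tau=\epsilon/8$. The new matrix is rational and invertible, and its norm is at most one. We have $(\mathrm{Id}-\tau uu^T)^2=\mathrm{Id}-\eta uu^T$, where $\eta=2\tau-\tau^2\in[\epsilon/8,\epsilon/4]$. By the matrix determinant lemma, $\Phi$ changes by
$$\frac1q\sum_i\log(1-\eta\,u^T\Pi_iu)-\log(1-\eta)\ \le\ -\eta\Big(1+\frac\epsilon2\Big)+\eta+\eta^2\ \le\ -\frac{\epsilon^2}{32}.$$
The procedure therefore stops within $32\,\Phi(\mathrm{Id})/\epsilon^2$ steps.

Each step multiplies $g$ by a rational matrix whose bit size is polynomial and does not depend on the current $g$. The bit size of $g$ thus grows at most linearly in the number of steps, and the total time is polynomial. ∎

### C Proof of Lemma 4

Write $T_{i\ell}=\operatorname{tr}(\Pi_i\Pi_\ell)$. This matrix is symmetric and satisfies
$$0\le T_{i\ell}\le s,\qquad \sum_\ell T_{i\ell}\le\lambda\operatorname{tr}\Pi_i\le\lambda s .$$
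The row and column sums of $\tilde A$ are at most $s$. So $T\tilde A$ has row and column sums at most $\lambda s^2$, and entries at most $s^2$. Since $R=s'T\tilde A/(s^2\lambda)$, its row and column sums are at most $s'$, and
$$0\le R_{ik}\le \frac{s'}{\lambda}=\kappa^3\,\frac{s'n}{sN}\le\frac{Kn}N\le1 .$$

Now put $f_\ell=|B_\ell\cap I|/s$, so that $\rho:=\rho_s(\tilde A)$ is the mean of $f_\ell$ over $\ell\in I$. Let $Q_\ell$ be the orthogonal projector onto $\operatorname{span}\{gx_k:k\in B_\ell\cap I\}$. Its range lies in the $d$-dimensional space $gS$. Its rank is $sf_\ell$, because $B_\ell$ is independent. Also $0\preceq Q_\ell\preceq\Pi_\ell$, which gives $T_{i\ell}\ge\operatorname{tr}(Q_iQ_\ell)\ge0$. Therefore
$$
\begin{aligned}
\rho_{s'}(R)&=\frac1{s\lambda|I|}\sum_{i\in I}\sum_{\ell=1}^N T_{i\ell}f_\ell\\
&\ge\frac1{s\lambda|I|}\sum_{i,\ell\in I}\frac{f_i+f_\ell}2\operatorname{tr}(Q_iQ_\ell)\\
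&\ge\frac1{s\lambda|I|}\sum_{i,\ell\in I}\sqrt{f_if_\ell}\,\operatorname{tr}(Q_iQ_\ell)\\
&\ge\frac1{s\lambda|I|\,d}\Big(s\sum_{i\in I}f_i^{3/2}\Big)^2
\ \ge\ \frac{s|I|}{\lambda d}\,\rho^3 .
\end{aligned}
$$
The second line drops the terms with $\ell\notin I$ and symmetrizes. The third uses the AM–GM inequality. The last uses Lemma 1 with $a_i=\sqrt{f_i}$, followed by Jensen's inequality. Substituting $\lambda=Ns/(\kappa^3n)$ completes the proof. ∎

### D Proof of Corollary 1

The case $m=1$ is Theorem 1. For $m\ge2$, run Steps 1–5 once with $A=\mathrm{Id}$, $s=1$ and $s'=N':=\lfloor N/n\rfloor$. Lemma 4 does not require $s'\le n$. Unless a dependency is found, it gives
$$\rho_{N'}(R)\ge\alpha':=(1-1/K_m)^3\,\alpha n/d .$$
Decompose $R$ into at most $N^2+1$ binary affinity matrices of degree $N'$. Some row of one of them contains at least $\alpha'N'$ inliers.

Extend every row of every matrix to a set of exactly $N'$ data points. Since $\lfloor N'/n^{m-1}\rfloor=K_m$, one of these sets satisfies the hypothesis for $m-1$. Recursing produces $N^{O(m)}$ instances, and at least one satisfies (1). Run Algorithm 1 on all of them repeatedly until one succeeds. ∎

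### E Proof of Lemma 5

Let $Y\in\mathbb Z^{v\times N}$ have $Y_{aj}=0$ for $a\notin\Gamma_j$. Draw its other entries, and all entries of $P\in\mathbb Z^{n\times v}$, independently and uniformly from $\{1,\dots,2nN2^N\}$. Put $X=PY$. Property (i) holds because the relevant columns lie in the image under $P$ of a $|D|$-dimensional coordinate subspace.

For (ii), fix a set $J$ of $n$ columns. By Hall's theorem, the sets $\Gamma_j$ with $j\in J$ have distinct representatives. Set the corresponding entries of $Y_J$ to one and the others to zero, and let $P$ select the representatives. This assignment gives $\det(PY_J)=\pm1$, so the determinant is a nonzero polynomial of degree $2n$ in the random entries.

By the Schwartz–Zippel lemma, it vanishes with probability at most $1/(N2^N)$. A union bound over $J$ proves the claim. ∎

### F Proof of Lemma 6

Manurangsi [18] proves the following under SSEH. For every $\delta>0$, given a bipartite graph with $v$ vertices on each side, it is NP-hard to decide whether it contains $K_{(1/2-\delta)v,(1/2-\delta)v}$ or contains no $K_{\delta v,\delta v}$.

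Choose $j$ with $2^{-j}\le\eta/2$, and put $\delta=\eta/(4j)$. We may assume $v\ge1/\delta$. Let $H$ be the bipartite complement of the given graph, with sides $U$ and $V$. Output the graph on $U^j\times V^j$ in which two tuples are adjacent if they are adjacent in $H$ in every coordinate.

**Yes case.** There are sets $U_0\subseteq U$ and $V_0\subseteq V$, both with density within $2\delta$ of $1/2$, such that all $H$-neighbors of $U_0$ lie in $V_0$. Let $F\subseteq\{0,1\}^j$ consist of the $\lceil c'2^j\rceil$ largest binary numbers. It is closed under changing a zero to a one, and its density lies in $[c',c'+\eta/2]$.

Let $U^*$ be the set of tuples whose pattern of membership in $U_0$ lies in $F$, and define $V^*$ from $V_0$ in the same way. By the closure property, all neighbors of $U^*$ lie in $V^*$. On either side, the pattern of a random tuple is within total variation distance $2j\delta=\eta/2$ of uniform. Hence $U^*$ has density at least $c'-\eta$, and $V^*$ has density at most $c'+\eta$.

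**No case.** We show by induction on $i$ that every $W\subseteq U^i$ of density at least $i\delta$ has a neighborhood of density at least $1-i\delta$. For $i=1$, this follows from the absence of $K_{\delta v,\delta v}$.

For $i>1$, let $U'$ be the set of first coordinates over which the fiber of $W$ has density at least $(i-1)\delta$. Then $U'$ has density at least $\delta$, so its neighborhood in $H$ has density at least $1-\delta$. Over each vertex of that neighborhood, the induction hypothesis shows that the neighborhood of $W$ has a fiber of density at least $1-(i-1)\delta$. Its total density is thus at least $(1-\delta)(1-(i-1)\delta)\ge1-i\delta$.

Taking $i=j$ and using $j\delta\le\eta$ proves the claim. ∎
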